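\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{enumitem}

\newcommand{\ADS}{\emph{ADS}}
\newcommand{\Runtime}{\emph{Runtime}}
\newcommand{\eqdef}{\stackrel{\mathit{def}}{=}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\depth}{\mathit{depth}}

\begin{document}

\title{The Price of Greedy Driving under Free Space Contracts with
Prescribed Passing Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Price of Greedy Driving under Free Space Contracts}
\institute{}
\maketitle

\begin{abstract}
The paper determines how much time is lost by driving greedily in the
coordination scheme of Bozga and Sifakis, where a \Runtime\ allocates free
spaces and each vehicle must remain able to stop within its own. The order
in which vehicles pass each conflict is prescribed. Greedy driving is
compared with all runs that obey the same contracts and orders, including
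runs planned with full knowledge of the future.

Suppose that vehicles have constant acceleration and braking bounds $a$ and
$b$, and that the \Runtime\ enforces finitely many precedence constraints
without latency. We show that every greedy vehicle reaches every position
within a factor $\sqrt{1+b/a}$ of the earliest possible time, on any map
and for any number of vehicles. No controller that learns the passing order
online achieves a smaller factor, even if it is centralized and randomized.
For a \Runtime\ with period $\Delta t>0$ and a top speed of at least
$(a+b)\Delta t$, the optimal factor is $\lceil\sqrt{1+b/a}\,\rceil$. Greedy
vehicles with acceleration $a+b$ are never behind any run with acceleration
$a$, and no smaller acceleration suffices.

The result without latency extends to vehicles with a concave power curve
and a non-increasing braking rate. Their worst-case loss is determined by
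one function, which compares standing and flying starts at a stop line.

\keywords{Autonomous driving systems \and Assume-guarantee contract \and
Speed policy \and Competitive analysis \and Resource augmentation.}
\end{abstract}

\section{Introduction}

A coordination scheme for autonomous driving systems (\ADS) must keep
vehicles apart and must also let them arrive in reasonable time. The first
requirement lends itself to compositional reasoning. The second is harder to
decompose, because a vehicle that is late delays those waiting for it, and
these delay others in turn.

Bozga and Sifakis \cite{BS} meet the first requirement with two contracts. A
\Runtime\ allocates to each vehicle a free space on its itinerary. It keeps
these spaces disjoint and never withdraws space ahead of a vehicle. Each
vehicle remains able to stop within its free space. The speed policy
proposed in \cite{BS} is called greedy, and a lazier one is expected only to
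lengthen the journey. It is a sampled form of the accelerate-then-brake
policy of Wang, Li and Sifakis, which minimizes the travel time to a fixed
obstacle \cite[Thm.~2]{WLS}. Throughout this paper, ``greedy'' refers to the
exact accelerate-then-brake policy.

When free spaces grow over time, laziness can pay. A greedy vehicle drives up
to an occupied junction and must then cross it from rest. A vehicle that
knows when the junction will be free can wait further back and take a flying
start, without breaking its contract. It clears the junction sooner, and the
gain is passed on to the next vehicle. We ask how large the accumulated gain
can be, and whether any of it can be guaranteed without knowing the future.

For robots without inertia there is no gain: once the passing orders are
fixed, the greedy coordination is optimal \cite{GL}. Gr\'egoire, Bonnabel and
de La Fortelle \cite{GBF1,GBF2} extend greedy control to bounded
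acceleration. They prove safety and liveness, and assess travel times by
simulation. Action dependency graphs \cite{Hoenig} execute multi-robot plans
on a similar principle. Yan, Smith and Li \cite{YSL} show experimentally that
anticipation improves on this execution; their robots may count on space
that has not yet been cleared, which the contracts of \cite{BS} forbid.

The flying start itself is well known. Its benefits have been studied for
traffic lights \cite{TK} and for railway conflicts \cite{Albrecht}, and
Bal\'azs, Crane and Tallis \cite{BCT} optimize the approach of one car to a
red light of random duration. We are not aware of a constant-factor
guarantee on travel times for greedy coordination of many vehicles with
inertia, or of a matching lower bound.

We use competitive analysis \cite{ST}. Itineraries and passing orders are
prescribed, although the vehicles need not know the orders. The greedy run
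is compared with every run that respects the same contracts and receives at
most the space allowed by the same free space policy. For constant rates
$a,b$ and top speed $V$, we obtain the following results
(Thm.~\ref{thm:constant}).
\begin{itemize}
\item If the \Runtime\ enforces finitely many precedence constraints without
latency, the greedy run has competitive ratio $\sqrt{1+b/a}$. No controller
that learns the order online does better, even if it drives all vehicles and
uses randomization.
\item If the \Runtime\ applies a monotone policy with period $\Delta t>0$, the
ratio is at most $\lceil\sqrt{1+b/a}\,\rceil$. This is again optimal when
$V\ge(a+b)\Delta t$. Monotone policies cover following, merging, junctions,
stop signs and speed limits.
\item Greedy vehicles with acceleration $a+b$ are at all times at least as far
as in any run with acceleration $a$, also in the presence of timed traffic
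lights. The value $a+b$ cannot be lowered. This is a resource augmentation
result in the sense of \cite{KP}.
\end{itemize}

The first result is a case of a more precise one, valid for all vehicles with
a concave power curve and a non-increasing braking rate. Let $S(t)$ be the
time a standing start needs to get as far as the best flying start gets in
time $t$, and let $\Phi$ be the least concave majorant of $S$. If some run
reaches a position at time $t$, through chains of at most $H$ vehicles
releasing one another, then the greedy run reaches it by time $H\Phi(t/H)$
(Thm.~\ref{thm:upper}). For identical vehicles and every fixed value of
$t/H$, no online controller improves on this asymptotically
(Thm.~\ref{thm:lower}).

Section~\ref{sec:vehicles} describes the vehicles.
Section~\ref{sec:model} defines runs, introduces a timing contract and shows
that it composes. Section~\ref{sec:greedy} proves that the greedy policy
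respects this contract. Section~\ref{sec:lower} gives the lower bounds.
Section~\ref{sec:constant} treats constant rates, and
Section~\ref{sec:discussion} discusses consequences and limitations.

\section{Vehicle Representation}\label{sec:vehicles}

Positions are measured along the itinerary of each vehicle. A vehicle has a
top speed $V>0$ and Lipschitz functions
$\alpha,\beta:[0,V]\to(0,\infty)$ giving its maximal acceleration and
braking rates. A \emph{motion} is a function $x:[0,\infty)\to\Reals$ whose
speed $v=\dot x$ is Lipschitz, takes values in $[0,V]$ and satisfies
$-\beta(v)\le\dot v\le\alpha(v)$ almost everywhere.

\begin{definition}[regular vehicle]
A vehicle is regular if its power curve $P(v)\eqdef v\,\alpha(v)$ is concave
and $\beta$ is non-increasing.
\end{definition}

All vehicles are assumed regular. Since $P(0)=0$, it follows that $\alpha$ is
non-increasing. Constant rates are regular. So is constant braking combined
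with the usual model of limited traction, limited power and running
resistance, $P(v)=\min\{av,P_0\}-k_1v-k_2v^2-k_3v^3$ with $k_i\ge0$ and
$P(V)>0$.

The braking distance and the \emph{stopping point} are
\[
B(v)\eqdef\int_0^v\frac{z\,dz}{\beta(z)},\qquad s(t)\eqdef x(t)+B(v(t)).
\]
As $\dot s=v\,(1+\dot v/\beta(v))\ge0$, the stopping point never moves
backwards. It is constant under maximal braking.

A vehicle \emph{accelerates fully} if $\dot v=\alpha(v)$ until it reaches
speed $V$, which it then keeps. Let $u(t)$ and $X(t)$ be the speed and the
distance covered after accelerating fully from rest for time $t$. Speed $v$
is reached at time $\tau(v)\eqdef\int_0^v dz/\alpha(z)$. Define
\[
G(v,t)\eqdef X(\tau(v)+t)-X(\tau(v))-B(v).
\]
This is how far beyond its present stopping point a vehicle of speed $v$ can
be after time $t$. Indeed, $\tau(v(t))$ grows at rate at most $1$, so every
motion satisfies
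\begin{equation}\label{eq:reach}
v(t_0+t)\le u\big(\tau(v(t_0))+t\big),\qquad
x(t_0+t)\le s(t_0)+G(v(t_0),t),
\end{equation}
with equalities under full acceleration.

Consider a vehicle whose stopping point is held at a stop line until time
$0$. A standing start is at distance $G(0,t)=X(t)$ past the line at time
$t$. The best flying start is at distance $Y(t)\eqdef\max_v G(v,t)$. We put
\[
S(t)\eqdef X^{-1}(Y(t)),\qquad \rho\eqdef\sup_{t>0}\frac{S(t)}{t},
\]
and denote by $\Phi$ the least concave majorant of $S$ on $[0,\infty)$. For a
fleet of different vehicles, $\rho$ and $\Phi$ are defined from the maximum
of their functions $S$.

The function $S$ is non-decreasing and $S(t)\ge t$. From
$B(v)\ge v^2/(2\beta(0))$ and $\alpha(V)\le\alpha\le\alpha(0)$ we get
\begin{equation}\label{eq:crude}
Y(t)\le\min\Big\{Vt,\ \frac{\alpha(0)+\beta(0)}{2}\,t^2\Big\},\qquad
X(t)\ge\frac12\min\{Vt,\ \alpha(V)t^2\}.
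\end{equation}
Hence $\rho$ is finite and $t\le\Phi(t)\le\rho t$.

We call $F:[0,\infty)\to[0,\infty)$ a \emph{slowdown} if it is continuous,
$F(0)=0$ and $F(t)-t$ is non-decreasing. The functions $t\mapsto rt$ with
$r\ge1$ are slowdowns. So is $\Phi$, because $\Phi(t)-t$ is concave and
non-negative on $[0,\infty)$.

\section{The Timed \ADS\ Model}\label{sec:model}

\subsection{Runs and Free Space Policies}

Following \cite{BS}, we represent the free space of a vehicle $c$ by its far
end, the \emph{limit position} $\pi_c\in\Reals\cup\{\infty\}$. An initial
state gives each of finitely many vehicles a position, a speed and a limit
$\pi_c(0^-)\ge s_c(0)$. A \emph{run} assigns to each vehicle a motion $x_c$
and a right-continuous step function $\pi_c$, with finitely many steps in
bounded time, such that
\begin{equation}\label{eq:safety}
s_c(t)\le\pi_c(t)\quad\mbox{and}\quad \pi_c(t^-)\le\pi_c(t)
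\qquad\mbox{for all }t\ge0.
\end{equation}
These are the guarantees of \cite[Def.~1]{BS} for the vehicle and for the
\Runtime, written in absolute positions. The remaining guarantee, that free
spaces do not cross, is not needed for our upper bounds and holds in our
lower bounds.

A \emph{free space policy} is a function $\Pi(t,x,\pi)$ that maps the time,
the vector of positions and the vector of current limits to new limits
$\Pi(t,x,\pi)\ge\pi$. Vectors are compared componentwise. The policy is
applied at the \emph{update instants} $U=\{0,\Delta t,2\Delta t,\dots\}$.

\begin{definition}[admissible and greedy runs]
A run is admissible if its limits change only at update instants and
\[
\pi(t)\le\Pi(t,x(t),\pi(t^-))\qquad\mbox{for all }t\in U.
\]
It is maximal if equality always holds. A vehicle is greedy if it accelerates
fully while $s_c<\pi_c$, and brakes maximally or stays at rest while
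$s_c=\pi_c$. The greedy run is the maximal run in which all vehicles are
greedy.
\end{definition}

An admissible run may be planned in advance, and its \Runtime\ may withhold
space. The greedy run is determined cycle by cycle.

A policy is \emph{monotone} if it is non-decreasing in $t$, $x$ and $\pi$. It
is \emph{weakly monotone} if it is non-decreasing in $x$ and $\pi$.
Table~\ref{tab:rules} lists the counterparts of the free space rules of
\cite{BS} when passing orders are prescribed. The new limit of $c$ is the
least bound in force, or the current limit if that is larger. Each bound,
read as $\infty$ when it is not in force, is non-decreasing in $x$ and $\pi$.
The resulting policy is therefore weakly monotone, and it is monotone if
there are no traffic lights. Different conflicts may order the same vehicles
differently.

\begin{table}[t]
\centering
\small
\begin{tabular}{p{4.7cm}|l|l}\hline
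Rule for vehicle $c$ & Bound & In force while\\ \hline
follow or merge behind $c'$ on a stretch of length $\ell$ that starts at $p$
for $c$ and at $q$ for $c'$ & $p+\max\{x_{c'}-q,0\}$ & $x_{c'}<q+\ell$\\
enter a junction at $p$ after $c'$ has left it at $q$ & $p$ & $x_{c'}<q$\\
stop sign at $p$ & $p$ & $x_c<p$\\
speed limit $w$ on $[p,q)$ & $\max\{x_c,p\}+B_c(w)$ & $x_c<q$\\
advance by one edge at a time & first vertex after $\pi_c$ & always\\
timed traffic light at $p$ & $p$ & red and $\pi_c\le p$\\ \hline
\end{tabular}
\medskip
\caption{Bounds on limit positions for prescribed passing orders}
\label{tab:rules}
\end{table}

A \emph{precedence policy} is given by finitely many constraints
$(c,p,c',q)$, each holding the limit of $c$ at $p$ until $c'$ reaches $q$.
Formally,
\[
\Pi_c\eqdef\max\{\pi_c,m_c(x)\},\qquad
m_c(x)\eqdef\min\{p\mid (c,p,c',q)\mbox{ is a constraint},\ x_{c'}<q\},
\]
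with $\min\emptyset=\infty$. We allow $c'=c$, and also $q=\infty$ to mark the
end of an itinerary. We say that $c'$ \emph{lifts} the constraint at the
first time when $x_{c'}\ge q$. Precedence policies are monotone. The first
four rules of Table~\ref{tab:rules} give a precedence policy when positions
are rounded down to finitely many markers, however closely spaced. For
precedence policies we also allow $\Delta t=0$, meaning $U=[0,\infty)$. The
greedy run is then well defined because there are only finitely many lifts.

\subsection{Assume-Guarantee for Travel Times}

We compare a run with a \emph{reference run}: an arbitrary admissible run
with the same initial state, policy and update instants. Its quantities carry
a bar. Reference vehicles have the same $V$ and $\beta$ as the original ones,
and an acceleration bound $\bar\alpha\le\alpha$. Thus a reference motion is
also a motion of the original vehicle, and $\bar G\le G$. We need
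$\bar\alpha\ne\alpha$ only for Thm.~\ref{thm:constant}(iii).

A run is \emph{$r$-competitive} if $x_c(rt)\ge\bar x_c(t)$ for all reference
runs, all $c$ and all $t$. Every arrival time is then within a factor $r$ of
the best possible one, and so are the maximum and any weighted sum of
arrival times.

The following contract is analogous to a service curve in network calculus
\cite{LBT}. It says that a vehicle meets a deadline $T$ if all the space that
the reference needed with $\delta$ time units to go is granted with
$F(\delta)$ time units to go.

\begin{definition}[timing contract]\label{def:contract}
Let $F$ be a slowdown. A vehicle with limit $\pi$ and motion $x$ respects the
$F$-contract if, for every reference motion $\bar x$ with the same initial
position and speed, all $t\ge0$ and all $T\ge F(t)$,
\[
\Big(\forall t'\in[0,t).\ \ \pi\big(T-F(t-t')\big)\ge\bar s(t')\Big)
\ \Longrightarrow\ x(T)\ge\bar x(t).
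\]
\end{definition}

\begin{theorem}\label{thm:linear}
Let $r\ge1$ satisfy $rU\subseteq U$, and let $F(t)=rt$. For a monotone policy,
a maximal run whose vehicles respect the $F$-contract is $r$-competitive. If
$r=1$, weak monotonicity suffices.
\end{theorem}
\begin{proof}
Fix a reference run. Choose update instants $0=t_0<t_1<\cdots$ that tend to
infinity and include all steps of $\bar\pi$. We prove by induction on $k$
that $\pi(rt)\ge\bar\pi(t)$ for $0\le t<t_k$. This is vacuous for $k=0$.

Assume it for $k$. Since $\bar\pi\ge\bar s$, the contract with $t=t_k$ and
$T=rt_k$ gives $x(rt_k)\ge\bar x(t_k)$. Also
$\pi((rt_k)^-)\ge\bar\pi(t_k^-)$, by the hypothesis if $k>0$ and by the
common initial state if $k=0$. As $rt_k\in U$,
\[
\pi(rt_k)=\Pi\big(rt_k,x(rt_k),\pi((rt_k)^-)\big)
\ge\Pi\big(t_k,\bar x(t_k),\bar\pi(t_k^-)\big)\ge\bar\pi(t_k).
\]
Monotonicity in time is not used when $r=1$. On $[t_k,t_{k+1})$ the function
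$\bar\pi$ is constant, and $\pi$ never decreases, which completes the
induction. The contract with $T=rt$ now gives $x(rt)\ge\bar x(t)$ for all
$t$. \qed
\end{proof}

For precedence policies we can take into account how often vehicles release
one another. Given a reference run, define
\[
\depth(c,t)\eqdef1+\max\{\depth(c',z)\mid c'\mbox{ lifts a constraint on }c
\mbox{ at time }z\in(0,t)\},
\]
with $\max\emptyset=0$. This is the length of the longest chain of releases
leading to $c$ before time $t$, where a vehicle may occur more than once.

\begin{theorem}\label{thm:depth}
Let $F$ be a concave slowdown and $\Delta t\ge0$. For a precedence policy,
consider a maximal run whose vehicles respect the $F$-contract. If
$\depth(c,t)\le H$ in a reference run, for an integer $H$, then
\[
x_c\big(HF(t/H)+(H-1)\Delta t\big)\ge\bar x_c(t).
\]
\end{theorem}
\begin{proof}
Write $\Psi_H(t)=HF(t/H)+(H-1)\Delta t$. Concavity and $F(0)=0$ give
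$\Psi_H(t)\ge F(t)$ and, for $H\ge2$ and $0\le z\le t$,
\begin{equation}\label{eq:jensen}
\Psi_{H-1}(z)+\Delta t+F(t-z)\le\Psi_H(t).
\end{equation}
We argue by induction on $H$. Put $T=\Psi_H(t)$, take $t'\in[0,t)$ and let
$T'=T-F(t-t')\ge0$.

Consider a constraint on $c$ that some $c'$ lifts at a time $z\le t'$ in the
reference run. If $z=0$, it is lifted at the update instant $0$ in both runs.
Otherwise $1\le\depth(c',z)\le H-1$, and by induction the maximal run lifts
it by time $\Psi_{H-1}(z)$. An update follows within $\Delta t$. By
(\ref{eq:jensen}), it occurs no later than $T-F(t-z)\le T'$. Therefore
\[
\pi_c(T')\ \ge\ \max\{\pi_c(0^-),m_c(\bar x(t'))\}\ \ge\ \bar\pi_c(t')\ \ge\
\bar s_c(t').
\]
The middle inequality follows from admissibility, since $m_c(\bar x(\cdot))$
is non-decreasing. The contract gives $x_c(T)\ge\bar x_c(t)$. \qed
\end{proof}

\section{Greedy Policies abiding by the Timing Contract}\label{sec:greedy}

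A greedy vehicle can be released at any point of its braking curve, not only
at rest. The next lemma shows that an intermediate speed is never worse than
both a standing start and a given higher speed. This is where the concavity
of the power curve is needed.

\begin{lemma}\label{lem:unimodal}
For a regular vehicle, $t\ge0$ and $0\le v\le w\le V$,
\[
G(v,t)\ge\min\{G(0,t),G(w,t)\}.
\]
\end{lemma}
\begin{proof}
Let $h(v)=v+P(v)/\beta(v)$, a Lipschitz function. Differentiating $G$ gives
\begin{equation}\label{eq:derivative}
\frac{\partial G}{\partial v}(v,t)=\frac{u(\tau(v)+t)-h(v)}{\alpha(v)}.
\end{equation}
Let $I=\{v\in[0,V]\mid h(v)<V\}$. Take $v\in I$, $v>0$, at which $P$ and
$\beta$ are differentiable. The tangent inequality for $P$ and the inequality
$\beta'\le0$ give
\begin{equation}\label{eq:tangent}
0<P(h(v))\le P(v)\Big(1+\frac{P'(v)}{\beta(v)}\Big)\le P(v)\,h'(v).
\end{equation}
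So $h'>0$ almost everywhere on $I$. Outside $I$, the Lipschitz function
$\min\{h,V\}$ takes its maximal value, and its derivative vanishes almost
everywhere. This function is therefore non-decreasing, and $I$ is an interval
starting at $0$.

On $I$, define the Lipschitz function $\theta(v)=\tau(h(v))-\tau(v)$. By
(\ref{eq:tangent}), almost everywhere
\[
\theta'(v)=\frac{h(v)\,h'(v)}{P(h(v))}-\frac{v}{P(v)}
\ge\frac{h(v)-v}{P(v)}>0.
\]
The derivative (\ref{eq:derivative}) is positive exactly when $v\in I$ and
$\theta(v)<t$. These speeds form a possibly empty initial interval of
$[0,V]$. Thus $G(\cdot,t)$ is first increasing and then non-increasing, which
proves the claim. \qed
\end{proof}

\begin{proposition}\label{prop:greedy}
A regular greedy vehicle respects the $F$-contract for every slowdown $F$
such that $X(F(t))\ge\bar Y(t)$ for all $t\ge0$.
\end{proposition}
\begin{proof}
Suppose that $T\ge F(t)$ and the assumption of the contract holds, but
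$x(T)<\bar x(t)$.

We first reduce to the case where the greedy vehicle is also slower. Let
$e=T-t\ge0$ and $g(z)=x(z+e)-\bar x(z)$. Then $g(0)\ge0>g(t)$. The mean value
theorem, applied after the last zero of $g$ in $[0,t]$, gives $z\in(0,t)$
with $g(z)<0$ and $g'(z)<0$. Since $F$ is a slowdown,
\[
z+e\ge F(z)\qquad\mbox{and}\qquad
z+e-F(z-t')\ge T-F(t-t')\quad\mbox{for }0\le t'<z.
\]
As $\pi$ is non-decreasing, the assumption also holds for the pair $(z,z+e)$.
Replacing $(t,T)$ by this pair, we may suppose that
\[
x(T)<\bar x(t),\qquad v(T)<\bar v(t),\qquad\mbox{and hence}\quad
s(T)<\bar s(t).
\]

Let $\phi(t')=T-F(t-t')$. This function is continuous and increasing on
$[0,t]$, with $\phi(0)\ge0$ and $\phi(t)=T$. Since
$s(\phi(0))\ge s(0)=\bar s(0)$, there is a last time $t_1\in[0,t]$ such that
$s(\phi(t_1))\ge\bar s(t_1)$, and $t_1<t$. For $t_1<t'<t$ we have
\[
s(\phi(t'))<\bar s(t')\le\pi(\phi(t')).
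\]
So the greedy vehicle accelerates fully on $[\phi(t_1),T]$. This interval has
length $F(\delta)\ge\delta$, where $\delta=t-t_1$.

Put $v_1=v(\phi(t_1))$ and $w=\bar v(t_1)$. By (\ref{eq:reach}),
\[
u(\tau(v_1)+F(\delta))=v(T)<\bar v(t)\le u(\tau(w)+\delta),
\]
which forces $v_1<w$. We also have
\[
G(0,F(\delta))\ge\bar Y(\delta)\ge\bar G(w,\delta),\qquad
G(w,F(\delta))\ge G(w,\delta)\ge\bar G(w,\delta).
\]
Lemma~\ref{lem:unimodal} gives $G(v_1,F(\delta))\ge\bar G(w,\delta)$. Using
(\ref{eq:reach}) for both vehicles, we get
\[
x(T)=s(\phi(t_1))+G(v_1,F(\delta))\ge\bar s(t_1)+\bar G(w,\delta)\ge\bar x(t),
\]
a contradiction. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
For any finite fleet of regular vehicles and any initial state, the greedy
run has the following properties.
\begin{enumerate}[label=(\roman*)]
\item For a monotone policy with $\Delta t>0$, it is
$\lceil\rho\rceil$-competitive.
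\item For a precedence policy with $\Delta t\ge0$, it satisfies
\[
x_c\big(H\Phi(t/H)+(H-1)\Delta t\big)\ge\bar x_c(t)
\]
whenever $\depth(c,t)\le H$ in the reference run. In particular, it is
$\rho$-competitive when $\Delta t=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The slowdowns $t\mapsto\lceil\rho\rceil t$ and $\Phi$ dominate the function
$S$ of every vehicle, so Prop.~\ref{prop:greedy} applies to both. Use
Thm.~\ref{thm:linear} for (i) and Thm.~\ref{thm:depth} for (ii), and note
that $H\Phi(t/H)\le\rho t$. \qed
\end{proof}

\section{Lower Bounds implied by a Single Junction}\label{sec:lower}

\subsection{Relays}

A \emph{relay} consists of $n$ identical vehicles on $n$ roads that cross in
one junction. Each vehicle has one of at most two \emph{types}. A type is a
pair $(\delta,w)$ of a duration and a speed such that
$\ell\eqdef\bar G(w,\delta)>0$. For a vehicle of this type, the junction
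occupies $[0,\ell]$ on its itinerary. The vehicle starts at rest, with
position and limit equal to $-D$, where $D\eqdef\bar X(\bar\tau(w))+B(w)$.

The relay also fixes the sequence in which the types pass. We write
$\delta_i,w_i,\ell_i$ for the parameters of its $i$th entry. An \emph{order}
is an enumeration $\sigma(1),\dots,\sigma(n)$ of the vehicles that agrees
with this sequence. It defines the precedence policy with constraints
$(\sigma(i+1),0,\sigma(i),\ell_i)$ for $i<n$. At most one free space meets
the interior of the junction at any time, and all depths are at most $n$. The
\emph{clearing time} of a run is the time at which $\sigma(n)$ reaches
$\ell_n$.

\begin{lemma}\label{lem:offline}
Suppose that $\Delta t=0$ or that every $\delta_i$ is a multiple of
$\Delta t$. Every order has a reference run with clearing time
$t_0+\sum_i\delta_i$, where $t_0$ is the first update instant that is at
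least $\bar\tau(w)$ for both types.
\end{lemma}
\begin{proof}
Let $\bar R_i=t_0+\sum_{j<i}\delta_j$. Give $\sigma(i)$ the limit $0$ on
$[0,\bar R_i)$ and $\infty$ afterwards. Let it wait until time
$\bar R_i-\bar\tau(w_i)$ and then accelerate fully. At time $\bar R_i$ it has
speed $w_i$ and position $-B(w_i)$. Its stopping point is then $0$, so
(\ref{eq:safety}) holds. It reaches $\bar G(w_i,\delta_i)=\ell_i$ at time
$\bar R_{i+1}$, so the next release is admissible. \qed
\end{proof}

\subsection{Online Controllers}

In an admissible run of a relay, let $R_1=0$ and let $R_{i+1}$ be the first
update instant at which $x_{\sigma(i)}\ge\ell_i$. Thus $R_i$ is the earliest
time at which $\sigma(i)$ may be released.

A \emph{controller} assigns an admissible run to every order and every value
of a random seed. It is \emph{online} if, for each seed and each $i$, orders
with the same $\sigma(1),\dots,\sigma(i-1)$ produce the same motions up to
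time $R_i$. Such a controller knows the relay and may drive all vehicles
together. It learns who goes next only when the junction becomes available.
The greedy run is online.

\begin{lemma}\label{lem:online}
Fix the vehicle, the types, $\Delta t\ge0$, and $\varepsilon>0$ smaller than
$X^{-1}(\ell)$ for both types. Let $\lambda_i$ be
$X^{-1}(\ell_i)-\varepsilon$, rounded up to a multiple of $\Delta t$ if
$\Delta t>0$. There is a constant $K$, independent of $n$ and of the sequence
of types, such that every online controller has expected clearing time at
least $\sum_i\lambda_i-K$ for some order.
\end{lemma}
\begin{proof}
It suffices to prove the bound for a fixed seed and a uniformly random order.
Averaging over seeds then yields the required order. We may assume that all
clearing times for this seed are finite. Choose $\eta\in(0,V]$ with
$\tau(\eta)\le\varepsilon$. Call a vehicle \emph{fast at stage $i$} if its
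speed at time $R_i$ is at least $\eta$.

At time $R_i$, the stopping point of $\sigma(i)$ is at most $0$. If $v$ is
its speed, (\ref{eq:reach}) gives
\[
\ell_i\le G(v,R_{i+1}-R_i)\le X\big(\tau(v)+R_{i+1}-R_i\big).
\]
If $\sigma(i)$ is not fast at stage $i$, it follows that
$R_{i+1}-R_i\ge\lambda_i$, as both times are update instants. In every case,
the first inequality and (\ref{eq:crude}) give $R_{i+1}-R_i\ge\gamma$ for a
constant $\gamma>0$.

A vehicle that is fast at stage $i$ therefore covers at least
\[
d\eqdef\int_0^\gamma\max\{\eta-\beta(0)z,\,0\}\,dz>0
\]
during $[R_i,R_{i+1}]$. Let $D^*$ be the largest value of $D$ among the
types. Vehicle $\sigma(j)$ covers at most $D^*$ before $R_j$, so it is fast
at no more than $1+D^*/d$ stages $i\le j$.

We now use the argument of the card game ``next card red'' \cite{Winkler}:
betting on the next card is as good as betting on the last. Fix a type, let
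$j$ be its last index, and let $i\le j$ be an index of the same type.
Condition on $\sigma(1),\dots,\sigma(i-1)$. Since the controller is online,
this determines which vehicles are fast at stage $i$. Each of $\sigma(i)$ and
$\sigma(j)$ is uniformly distributed over the remaining vehicles of that
type. Hence
\[
\Pr[\sigma(i)\mbox{ is fast at stage }i]
=\Pr[\sigma(j)\mbox{ is fast at stage }i].
\]
Sum over $i$ and over the types. The expected number of stages $i$ at which
$\sigma(i)$ is fast is at most $2(1+D^*/d)$. The clearing time is at least
$R_{n+1}-\Delta t$. So we can take $K=2(1+D^*/d)\lambda^*+\Delta t$, where
$\lambda^*$ is the largest value of $\lambda_i$ among the types. \qed
\end{proof}

We say that \emph{no online controller beats $r$} if the following holds for
every $r'<r$. There is a relay on which every online controller has, for some
order, an expected clearing time greater than $r'$ times that of a reference
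run. In particular, no online controller is then $r'$-competitive.

\begin{theorem}\label{thm:lower}
Fix a regular vehicle, let $\bar\alpha=\alpha$ and $\Delta t=0$, and let
$\delta,\varepsilon>0$. For all large $n$ there is a relay of $n$ vehicles
such that:
\begin{itemize}
\item every order has a reference run with depths at most $n$ and clearing
time at most $n\delta$;
\item every online controller has expected clearing time at least
$n(\Phi(\delta)-\varepsilon)$ for some order.
\end{itemize}
Consequently, no online controller beats $\rho$.
\end{theorem}
\begin{proof}
By continuity, $\Phi(\delta_0)>\Phi(\delta)-\varepsilon/2$ for some
$\delta_0\in(0,\delta)$. The value $\Phi(\delta_0)$ is the supremum of
$\mu S(\delta')+(1-\mu)S(\delta'')$ over all convex combinations
$\mu\delta'+(1-\mu)\delta''=\delta_0$. Choose one whose value exceeds
$\Phi(\delta)-\varepsilon/2$. As $S$ is non-decreasing, we may increase
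$\delta'$ and $\delta''$ slightly so that both are positive and their
weighted mean remains below $\delta$.

Complete each of these durations to a type, using a speed that attains the
maximum in $Y$. The corresponding values of $X^{-1}(\ell)$ are $S(\delta')$
and $S(\delta'')$. Give $\lfloor\mu n\rfloor$ vehicles the first type and the
others the second. For large $n$, Lemma~\ref{lem:offline} gives the first
assertion. Lemma~\ref{lem:online}, with a tolerance of at most
$\varepsilon/4$, gives the lower bound
$n(\Phi(\delta)-3\varepsilon/4)-O(1)$, and hence the second. Finally,
$\sup_{\delta>0}\Phi(\delta)/\delta=\rho$. \qed
\end{proof}

\section{Constant Acceleration and Braking Rates}\label{sec:constant}

We now take $\alpha=a$ and $\beta=b$, so that $B(v)=v^2/(2b)$ as in
\cite[Sect.~4]{BS}.

\begin{proposition}\label{prop:closed}
For constant rates, $Y(t)=\int_0^t\min\{(a+b)z,V\}\,dz$, the distance covered
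by a standing start with acceleration $a+b$. Moreover,
\[
\rho=\sqrt{1+b/a},\qquad \Phi(t)=S(t)\le\min\{\rho t,\ t+\kappa\},\qquad
\mbox{where }\kappa\eqdef\frac{Vb}{2a(a+b)}.
\]
\end{proposition}
\begin{proof}
We have $G(w,t)=\int_0^t\min\{w+az,V\}\,dz-w^2/(2b)$, and
\[
\min\{w+az,V\}\le\min\{(a+b)z,V\}+\max\{w-bz,0\}.
\]
The integral of the last term over $[0,t]$ is at most $w^2/(2b)$. Put
$t_1=V/(a+b)$. For $w=b\min\{t,t_1\}$, both estimates are equalities on
$[0,t]$. This proves the formula for $Y$. With $t_2=(t_1+V/a)/2$, inverting
$X$ gives
\[
S(t)=\begin{cases}
t\sqrt{1+b/a} & \mbox{if }t\le t_1,\\
\sqrt{V(2t-t_1)/a} & \mbox{if }t_1\le t\le t_2,\\
t+\kappa & \mbox{if }t\ge t_2.
\end{cases}
\]
On the middle interval, the slope $V/(aS(t))$ decreases from $\sqrt{1+b/a}$
to $1$. Hence $S$ is concave, and the remaining assertions follow. \qed
\end{proof}

\begin{theorem}\label{thm:constant}
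Consider vehicles with constant rates $a,b$ and top speed $V$, and let
$\rho=\sqrt{1+b/a}$.
\begin{enumerate}[label=(\roman*)]
\item For precedence policies with $\Delta t=0$, the greedy run is
$\rho$-competitive, and no online controller beats $\rho$. For precedence
policies with any $\Delta t\ge0$, a position reached by a reference vehicle
at time $t$ and depth at most $H$ is reached in the greedy run by time
$\min\{\rho t,\ t+H\kappa\}+(H-1)\Delta t$.
\item For monotone policies with $\Delta t>0$, the greedy run is
$\lceil\rho\rceil$-competitive. If $V\ge(a+b)\Delta t$, no online controller
beats $\lceil\rho\rceil$.
\item Raise the acceleration of the vehicles to $a'\ge a$, while the
reference vehicles keep $a$. If $a'\ge a+b$, the greedy run is
$1$-competitive for every weakly monotone policy. If $a'<a+b$ and
$\Delta t=0$, no online controller beats $\sqrt{(a+b)/a'}>1$.
\end{enumerate}
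\end{theorem}
\begin{proof}
(i) Combine Thms.~\ref{thm:upper} and \ref{thm:lower} with
Prop.~\ref{prop:closed}.

(ii) The upper bound is Thm.~\ref{thm:upper}(i). For the lower bound, take
the single type $(\Delta t,b\Delta t)$. Then $\ell=(a+b)\Delta t^2/2$ and
$X^{-1}(\ell)=\rho\Delta t$. For small $\varepsilon$ we have
$\lambda_i=\lceil\rho\rceil\Delta t$. Lemmas~\ref{lem:offline} and
\ref{lem:online} give the clearing times $n\Delta t+O(1)$ and at least
$n\lceil\rho\rceil\Delta t-O(1)$, respectively.

(iii) If $a'\ge a+b$, then $X\ge\bar Y$ by Prop.~\ref{prop:closed}. Apply
Prop.~\ref{prop:greedy} with $F(t)=t$ and Thm.~\ref{thm:linear} with $r=1$.
If $a'<a+b$, take the single type $(\delta,b\delta)$ with
$0<\delta\le V/(a+b)$. Then $\ell=(a+b)\delta^2/2$ and
$X^{-1}(\ell)=\delta\sqrt{(a+b)/a'}$. Apply Lemmas~\ref{lem:offline} and
\ref{lem:online} with $\varepsilon$ small and $n$ large. \qed
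\end{proof}

For illustration, take the rates $a=2.5$\,m/s$^2$ and $b=3.4$\,m/s$^2$ used
in \cite{BS}, and $V=50$\,km/h. Then $\rho\approx1.54$ and
$\kappa\approx1.6$\,s. A junction of $15$\,m already attains this ratio. A
standing start crosses it in $3.46$\,s. A vehicle that waits $20.4$\,m before
the line and sets off $3.07$\,s before its release clears the junction
$2.25$\,s after the release. With the period $\Delta t=1$\,s of \cite{BS},
the optimal ratio is $2$.

\section{Discussion}\label{sec:discussion}

The contracts of \cite{BS} were designed for safety. We have shown that, for
regular vehicles and prescribed passing orders, they also support a guarantee
on travel times whose ratio does not grow with the size of the system. In
particular, if some admissible run of a monotone policy brings every vehicle
to its destination, so does the greedy run. In the cases covered by
Thms.~\ref{thm:lower} and \ref{thm:constant}, a vehicle that sees only its
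own free space obtains the same worst-case guarantee as an online controller
that sees and drives the whole fleet.

Knowledge of the future can be exploited without changing the vehicles. For
$\Delta t=0$, greedy vehicles perform the motions of Lemma~\ref{lem:offline}
if the \Runtime\ keeps each limit at $-D$ until the vehicle should set off.
Withholding free space can therefore speed up greedy traffic by a factor
arbitrarily close to $\rho$. By Thm.~\ref{thm:upper}(ii) it cannot do more,
since the resulting run is admissible.

The comparison has two essential restrictions. First, the reference must also
remain able to stop within its free space, so we do not measure the cost of
the safety contract itself. Second, we do not optimize passing orders. If a
\Runtime\ chooses orders on the fly and grants all the space they allow, the
results compare its greedy run with the runs that use the same orders.

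Three questions remain. Our lower bounds use a junction with many entries,
and a smaller ratio might be achievable when junctions have a bounded number
of entries. We do not know the optimal ratio for power curves that are not
concave. Finally, the three-valued speed policy of \cite{BS} may leave some
space unused, so it is not exactly greedy. The proof of
Prop.~\ref{prop:greedy} applies to any motion that accelerates fully while
$s<\pi-\mu$, for a fixed margin $\mu$, with $\pi-\mu$ in place of $\pi$ in the
contract. The exact cost of such a margin remains to be determined.

\end{document}
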